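# MULTIPLYING OUT THE LOSS: A SHORT PROOF OF SMALL- AND LARGE-SCALE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feature that minimizes logistic loss depends on the output scale. As the scale vanishes, the minimizer maximizes the difference of class means and breaks ties by least variance. As the scale diverges, it maximizes the worst-case gap. This is the selection theorem of *From Class Means to Margins* (Anonymous, 2027, Theorem 1). We prove the whole theorem by exponentiating the loss and multiplying out the resulting product. Each limit takes one chain of elementary inequalities, with no remainder estimate and no analysis of the optimal bias. The inequalities do not assume bounded features. They therefore also prove small-scale compactness for the width-one sine network, which the original paper leaves as an assumption.

## 1 INTRODUCTION

Near zero output scale, the class means enter logistic loss at first order and the variance enters at second order. To show that minimizers respect this ranking, one has to rule out interference from higher orders. Anonymous (2027) does so by estimating them. That proof solves for the optimal bias implicitly, confines it using its stationarity equation, and bounds a fourth-order remainder by the range of the feature. Compactness then makes the bound uniform.

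These steps are needed because the correction has the unfavorable sign: $\log\cosh t$ lies below its quadratic approximation. But $\cosh t$ lies *above* its own. Exponentiating the loss preserves its minimizers and replaces the first function by the second, so the higher-order terms can be dropped. The same product also handles large scale.

- Two inequalities, each valid at every scale, give the selection theorem (Section 3).
- The small-scale inequality bounds the variance of minimizers. For the sine network, this turns the compactness hypothesis into a conclusion (Section 4).

Sections 2 and 3 contain the complete proof. The appendices concern applications and an extension.

## 2 SETTING AND THE PRODUCT IDENTITY

Take $n$ points $x_i$ with labels $y_i=\pm1$, half in the positive class $O$ and half in the negative class $I$. Let $u_\theta$ be any family of real features, indexed by a metric space. Writing $\mathbb E$ for sample averages, define the mean gap, variance and data gap by

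$$\Delta\mu(\theta)=\mathbb E_Ou_\theta-\mathbb E_Iu_\theta,\qquad V(\theta)=\operatorname{Var}(u_\theta),\qquad G_n(\theta)=\min_Ou_\theta-\max_Iu_\theta .$$

A parameter is *placed* (on the data) if $G_n>0$, and *unplaced* otherwise.

At scale $s>0$ and bias $b$, the logits are $z_i=su_\theta(x_i)+b$ and the loss is $\mathcal L=\mathbb E\log(1+e^{-yz})$. A *conditional minimizer* $(\theta_s,b_s)$ minimizes $\mathcal L$ with $s$ fixed. It need not be unique, and every statement below covers every choice.

We minimize $P=e^{n\mathcal L}$ instead. Balance gives $\sum_iy_iz_i=ns\Delta\mu/2$, and $1+e^{-yz}=2e^{-yz/2}\cosh(z/2)$. Hence

$$P=\prod_i\bigl(1+e^{-y_iz_i}\bigr)=2^n\,e^{-ns\Delta\mu(\theta)/4}\prod_i\cosh\frac{z_i}2. \tag{1}$$

We use the familiar bounds

$$1+\frac{z^2}8\le\cosh\frac z2\le e^{z^2/8}, \tag{2}$$

which follow term by term from the power series, since $(2k)!\ge2^kk!$.

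## 3 SELECTION AT BOTH ENDS

**Theorem 1** (Selection; Anonymous, 2027)**.**

*(a) Suppose that $\Delta\mu$ has a maximizer and that, for all small $s$, the $\theta_s$ lie in one compact set on which the features depend continuously on $\theta$. Then each limit point of $\theta_s$ as $s\to0$ maximizes $\Delta\mu$, and has the least variance of all maximizers.*

*(b) If in addition $G_n<0$ at the points so selected, then $\theta_s$ is unplaced for all small $s$.*

*(c) Suppose that $G_n$ attains a positive maximum $\Gamma$. Then $\theta_s$ is placed for all large $s$. If the $\theta_s$ eventually lie in a compact set on which the features are continuous, each limit point as $s\to\infty$ maximizes $G_n$.*

*Proof.* **Small scale.** Let $\theta_0$ be any maximizer of $\Delta\mu$, and put $\delta_s=\Delta\mu(\theta_0)-\Delta\mu(\theta_s)\ge0$. Compare the minimizer's logits $z$ with the centered logits $z^0=s(u_{\theta_0}-\mathbb Eu_{\theta_0})$. By (1), minimality is the middle inequality in

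$$\Bigl(1+\frac{ns\delta_s}4\Bigr)\prod_i\Bigl(1+\frac{z_i^2}8\Bigr)\le e^{ns\delta_s/4}\prod_i\cosh\frac{z_i}2\le\prod_i\cosh\frac{z_i^0}2\le e^{ns^2V(\theta_0)/8}.$$

The outer two come from (2) and $1+t\le e^t$. Multiply out the left side and drop the cross terms, which are nonnegative. Whatever the bias, $\sum_iz_i^2\ge ns^2V(\theta_s)$. Subtracting 1 and dividing by $\tau=ns^2/8$ therefore gives

$$\frac{2\delta_s}s+V(\theta_s)\le\frac{e^{\tau V(\theta_0)}-1}{\tau}. \tag{3}$$

As $s\to0$, the right side tends to $V(\theta_0)$. Both terms on the left are nonnegative, so $\delta_s\to0$ and $\limsup V(\theta_s)\le V(\theta_0)$. Continuity gives (a). If $G_n(\theta_s)\ge0$ along a sequence $s\to0$, compactness yields a selected point with $G_n\ge0$. This proves (b).

**Large scale.** At the minimizer, the margins $y_iz_i$ of the lowest positive point and the highest negative point add up to $sG_n(\theta_s)$, so one of them is at most $sG_n(\theta_s)/2$. At a maximizer of $G_n$, putting the decision threshold midway across the gap makes every margin at least $s\Gamma/2$. Thus

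$$1+e^{-sG_n(\theta_s)/2}\le P(\theta_s,b_s)\le\bigl(1+e^{-s\Gamma/2}\bigr)^n\le1+2^ne^{-s\Gamma/2},$$

where the last step multiplies out and uses $e^{-s\Gamma/2}\le1$. Subtracting 1 and taking logarithms gives

$$G_n(\theta_s)\ge\Gamma-\frac{2n\log2}s. \tag{4}$$

So $G_n(\theta_s)\to\Gamma>0$, and (c) follows. □

Table 1 compares this argument with the original.

Table 1: Ingredients of the two proofs. The original is in Appendix K of Anonymous (2027).

| Ingredient | Original | Here |
|---|---|---|
| Hyperbolic-cosine identity; centered and midpoint competitors | Used | Used |
| Small-scale lower bound | Quartic bound on $\log\cosh$ | Drop nonnegative terms |
| Stationarity equation for the bias | Used | Not needed |
| Localization of the bias | Used | Not needed |
| Uniform remainder from the feature's range | Used | Not needed |
| Role of compactness | Controls the remainder and supplies limit points | Supplies limit points |
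| Large-scale placement and limit | Two exclusion arguments | Both read from (4) |

## 4 WHERE THE ARGUMENT APPLIES

Inequality (3) was derived without compactness, so it can be used to prove compactness. The width-one sine family is

$$u_\theta(x)=\sigma f_a(wx+\beta),\qquad f_a(t)=t+a\sin t,\qquad \theta=(\sigma,w,\beta),$$

with $a>0$ and $\sigma=\pm1$. We take $\beta\in[0,2\pi]$, because the output bias absorbs a shift by a period.

**Corollary 1** (Small-scale compactness)**.** *Consider the sine family on a balanced sample whose inputs are not all equal. If $\Delta\mu$ has a maximizer, then all conditional minimizers $\theta_s$ with $0<s\le1$ lie in one compact set.*

*Proof.* The sine term has standard deviation at most $a$, so the triangle inequality gives

$$|w|\sqrt{\operatorname{Var}(x)}\le a+\sqrt{V(\theta)}. \tag{5}$$

By (3), $V(\theta_s)$ is bounded for $0<s\le1$. Hence so is $|w|$. □

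Appendix A checks the remaining hypotheses on the original paper's 800-point objective, where Theorem 1 thus holds unconditionally. That paper also uses small-scale selection with averages over continuous windows, and Appendix B covers this case.

## 5 RELATED WORK

The theorem is due to Anonymous (2027), whose Lemmas 4 and 5 give the only earlier proof of the full statement known to us. We keep its two competitors and its extreme-pair observation. Comparing the worst point's loss with that of a maximum-margin competitor goes back at least to linear regularization paths (Rosset et al., 2003) and extends to homogeneous networks (Wei et al., 2019). Our large-scale step is a compressed form of that standard argument. The main simplification is at small scale.

Under strong regularization, support vector machines on balanced data recover the mean-difference direction (Hastie et al., 2004; Carmichael & Marron, 2017). Breaking leading-order ties by the next term is the principle of asymptotic development by Γ-convergence (Anzellotti & Baldo, 1993) and of viscosity selection (Attouch, 1996). Appendix B follows that pattern.

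The symmetrization in (1) underlies variational bounds for logistic regression (Jaakkola & Jordan, 2000). The quantity $P-1$ defines the smoothed margin for logistic loss in Lyu & Li (2020). The upper bound in (2) is the usual sub-Gaussian estimate for a random sign, and dropping cross terms is Weierstrass's product inequality. Our contribution is to combine these at small scale to obtain (3), and with it Corollary 1.

## 6 LIMITATIONS

The constants in (3) and (4) were chosen for brevity, as the theorem asserts no rate. Using $(1+t)^n\le1+2nt$ for $0\le t\le1/n$ replaces $n\log2$ in (4) by the original paper's $\log(2n)$ at large $s$. We do not reprove that paper's fourth-order expansion of the profiled loss, which the theorem does not require.

As in the original, large-scale placement refers to the data points, and uniqueness of the placement switch is not claimed. The certified switch locations and the training experiments are outside our scope.

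## A THE HYPOTHESES ON THE 800-POINT OBJECTIVE

This sample has 400 equally spaced negative points on $[-0.8,0.8]$ and 200 equally spaced positive points on each of $\pm[1.2,2]$, with endpoints included. Put $q=0.4/(399\cdot199)$. The lattice structure and the endpoint bound used below were observed by Anonymous (2027, Appendix A). We rederive both.

**Corollary 2** (Unconditional selection)**.** *For the sine family on this sample, with $1<a<1.4\pi/q$, conditional minimizers exist at every scale and all hypotheses of Theorem 1 hold.*

*Proof.* **Mean gap.** Both classes have mean input zero, so $\Delta\mu\le2a$. Equality holds exactly when $\sigma\sin(wx_i+\beta)=y_i$ for all $i$.

The inner and outer spacings are $796q$ and $798q$. Also $0.8/q$ is an even integer and $1.2/q$ is an odd integer. Inner points are therefore even multiples of $q$, and outer points are odd multiples. So $\theta=(1,\pi/q,3\pi/2)$ attains $2a$, and Corollary 1 gives small-scale compactness.

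**Existence.** By (1) and (2),

$$P\ge2^ne^{-nsa/2}\Bigl(1+\frac18\sum_iz_i^2\Bigr).$$

At fixed $s$, the logits are thus bounded on each sublevel set of $P$. This bounds $V$, then $w$ by (5), and then $b$. The sublevel sets are compact, so the minimum is attained.

**Selected points are unplaced.** Compare the points $-2$ and $0.8$ if $\sigma w\ge0$, and the points $2$ and $-0.8$ otherwise. This gives

$$G_n\le2a-2.8|w|. \tag{6}$$

At any maximizer of $\Delta\mu$, the sine takes the same extreme value at adjacent points of a window. Hence $796qw$ and $798qw$ lie in $2\pi\mathbb Z$, and so $qw\in\pi\mathbb Z$. The sine is not constant on the sample, so $w\ne0$. Thus $|w|\ge\pi/q$, and (6) gives $G_n<0$.

**Maximal gap.** At $t_0=2\pi-\arccos(-1/a)$ we have $f_a'(t_0)=0$ and $f_a''(t_0)=\sqrt{a^2-1}$. For small $w>0$,

$$G_n(1,w,t_0)=\tfrac12\sqrt{a^2-1}\,(1.2^2-0.8^2)\,w^2+O(w^3)>0.$$

By (6), every placed parameter lies in the compact set $|w|\le a/1.4$. So $G_n$ attains a positive maximum, and by (4) the minimizers lie in that set for all large $s$. □

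The small-scale limit here is the high-frequency grid alias identified in the original paper. Theorem 2 of that paper already proves a placement change without compactness, for a narrower range of $a$. Corollary 2 removes the assumption from the description of the limit points.

## B SMALL-SCALE SELECTION ON CONTINUOUS WINDOWS

**Proposition 1** (General distributions)**.** *Replace the sample by any distribution with equally likely labels and square-integrable features. Suppose that $\Delta\mu$ has a maximizer. Suppose also that, for small $s$, the $\theta_s$ lie in a compact set on which $u_\theta(x)$ is uniformly bounded and is continuous in $\theta$ for each $x$. Then the conclusion of Theorem 1(a) holds.*

*Proof.* Put $\psi_s(t)=8s^{-2}\log\cosh(st/2)$ and $c_s=b_s/s$. The logarithmic form of (1) is

$$\mathcal L=\log2-\frac s4\Delta\mu(\theta)+\frac{s^2}8\,\mathbb E\,\psi_s(u_\theta+b/s).$$

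Since $0\le\psi_s(t)\le t^2$, comparison with any centered maximizer $\theta_0$ gives

$$\frac{2\delta_s}s+\mathbb E\,\psi_s(u_{\theta_s}+c_s)\le V(\theta_0).$$

Let $\theta_s\to\bar\theta$ along a sequence $s\to0$. Then $\delta_s\to0$, and bounded convergence shows that $\bar\theta$ maximizes $\Delta\mu$.

Pass to a subsequence with $c_s\to c\in[-\infty,\infty]$. The function $\psi_s(t)$ increases with $|t|$ and tends to $t^2$ locally uniformly. The integrand therefore tends pointwise to $(u_{\bar\theta}+c)^2$, read as $+\infty$ if $c$ is infinite. Fatou's lemma gives

$$V(\bar\theta)\le\mathbb E(u_{\bar\theta}+c)^2\le V(\theta_0).\qquad\square$$

The proof of Theorem 1(b) then applies to any gap that is continuous on the compact set, including the continuous-window gap of the sine networks.
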